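\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{Singular Sampling of Analytic Systems at Arbitrary Corank: Exact Minimax Laws and Timing Crossovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider worst-case state reconstruction from samples with error at most $\delta$ when the sampled-output map has a rank-deficient Jacobian. Baranowski found the exact minimax law and the timing crossover for corank-one schedules with a coercive cubic jet. We obtain both for every analytic sampled-output map that is injective on the state cube, with no condition on the corank or on the jets. The risk is asymptotic to $2^{1/k-1}\mu^{-1/k}\delta^{1/k}$ with $k\ge3$ rational, and the first timing layer has scale $\delta^{1-1/k}$. One set of leading coefficients along polynomial arcs gives both $\mu$ and the crossover profile, which is the uniform limit of the scaled risk on compact sets of its continuity points. For an isolated singularity and one timing parameter, we determine exactly which orders and profiles occur. For one timing parameter, we also show that finitely many layers describe the risk at all small detunings and noise levels, outside arbitrarily thin bands around finitely many curves. A corank-two mechanical system with invisible directions of orders three and five is solved in closed form.
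\end{abstract}

\section{Introduction}

Finitely many output samples can determine the state of a nonlinear system \cite{Aeyels}, and under bounded noise the best achievable accuracy is a question of optimal recovery \cite{MR}. If the sampled-output map is an injective immersion, the error is proportional to the noise level $\delta$. Baranowski \cite{Bar} analyzed schedules at which the Jacobian loses rank. He assumed a one-dimensional kernel, a vanishing mixed second-order term and a coercive cubic jet, and derived a $\delta^{1/3}$ law with its exact constant. Under a further boundary condition, he found the crossover for detunings $\eps=\eta\delta^{2/3}$ with $\eta$ in a compact set. He proposed as a next step the case of larger kernels, whose directions may become visible at different orders. His subsequent paper \cite{Bar2} concerns linear systems.

Several neighboring results are known. The {\L}ojasiewicz inequality gives an injective analytic map a H\"older inverse. Nu\~no-Ballesteros and Mendes \cite{NM} study the corresponding double point exponent and finite determinacy, and C\^arstea \cite{Car} derives H\"older stability for analytic inverse problems. Worst-case errors for Prony systems with nearly colliding nodes are known up to constant factors \cite{AGY}. Yang and Wu \cite{YW} obtain exact statistical minimax constants when one scalar coordinate is unidentified. Our main tool is the subanalytic preparation theorem of Parusi\'nski and Lion--Rolin \cite{Par,LR,CM}. The mere existence of a rational exponent and a leading coefficient is a standard consequence of subanalytic geometry. Our concern is to identify the coefficient and to describe how the risk depends on timing.

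The central object is the \emph{secant set}. It records the limiting direction of a pair of colliding states together with the leading term of their output difference, and so refines Whitney's limits of secants \cite{Whitney}. The \emph{timing gain} is the least norm of this leading term after a first-order timing correction is added.

We prove the following.
\begin{itemize}
\item For every injective analytic map with a singular nominal state, the secant set is described by polynomial arcs of bounded degree and gives the exact minimax constant (Theorem~\ref{thm:law}). For isolated singularities, a terminating test reduces the computation to a Taylor polynomial (Proposition~\ref{prop:jet}).
\item Under a nondegeneracy condition weaker than that of \cite{Bar}, the cubic modulus of a $C^3$ map has a closed form at every corank (Theorem~\ref{thm:cubic}).
\item The crossover law holds at every order and corank, with any number of timing parameters, wherever its profile is continuous. No transversality or boundary condition is needed (Theorem~\ref{thm:cross}).
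\item For one analytic timing parameter and an isolated singularity, we classify the possible orders and gains. Every rational $k\ge3$ occurs, and for $k>3$ the gains are exactly the nonnegative semialgebraic Lipschitz functions that are positive at zero (Theorem~\ref{thm:class}).
\item For one analytic timing parameter, we remove the restriction to bounded $\eta$. Finitely many layers give the risk with relative error $o(1)$, away from finitely many threshold curves (Theorem~\ref{thm:cascade}). A second layer can occur even under the hypotheses of \cite{Bar}.
\end{itemize}

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:fixed} treats a fixed schedule, and Section~\ref{sec:timing} treats detuning. Section~\ref{sec:bench} solves two benchmarks, and Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

\section{Bounded-Noise Reconstruction and Secant Sets}
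\label{sec:problem}

Let $\dot x=f(t,x)$ have output $h(t,x)$, with any known input absorbed in $f$. A schedule $(t_1(\eps),\dots,t_m(\eps))$, $\eps\in\R^p$, defines the sampled-output map
\begin{equation}
F_\eps(x_0)=\bigl(h(t_i(\eps),x(t_i(\eps);x_0))\bigr)_{i=1}^m\in\R^q,
\qquad F=F_0 .
\end{equation}
The nominal state is the origin and the state set is $X=[-\rho,\rho]^n$. All maps are at least $C^1$ on a convex neighborhood of $X$. If $f$, $h$ and the $t_i$ are analytic, then $F_\eps(x)$ is jointly analytic. A point is \emph{singular} if $DF$ has a nontrivial kernel there.

We write $\|\cdot\|$ for the $\ell_\infty$ norm, in which distances are measured, and $|\cdot|$ for the Euclidean norm. For a pair $x,x'\in X$, put
\[
\Delta x=x-x',\qquad r=\|\Delta x\|,\qquad \Delta F=F(x)-F(x').
\]
The minimax risk satisfies \cite{MR}, \cite[Prop.~1]{Bar}
\begin{equation}
\label{eq:pair}
R_X^\star(F,\delta):=\inf_{\widehat x}\sup_{x\in X,\ \|e\|\le\delta}\|\widehat x(F(x)+e)-x\|
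=\tfrac12\max\{r:\|\Delta F\|\le2\delta\}.
\end{equation}
Indeed, both states of such a pair are compatible with the average of their outputs, and the coordinatewise midrange of the compatible states attains the bound. In particular, the risk tends to zero with $\delta$ exactly when $F$ is injective on $X$.

\begin{definition}[Secant set]
For $k>1$, let $\Sigma^k$ be the set of limits $(x,v,y)$ of
\[
\bigl(x_i,\ \Delta x_i/r_i,\ \Delta F_i/r_i^k\bigr)
\]
along sequences of pairs in $X$ with $0<r_i\to0$. Its fiber over $x$ is denoted by $\Sigma^k_x$.
\end{definition}

This set is closed and is invariant under $(v,y)\mapsto(-v,-y)$. Since $\Delta F_i/r_i\to DF(x)v$, the point $x$ is singular and $v$ is a unit kernel vector.

\begin{definition}[Exact order]
The map $F$ has \emph{exact order} $k$ on $X$ if it is injective on $X$, the set $\Sigma^k$ is nonempty, the \emph{modulus}
\begin{equation}
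\label{eq:mu}
\mu:=\min_{(x,v,y)\in\Sigma^k}\|y\|
\end{equation}
is positive, and each $(x,v,y)\in\Sigma^k$ is \emph{attained at all scales}. The last condition means that there are pairs in $X$, indexed by all small $s>0$, which tend to $x$ and satisfy $\Delta x=sv+o(s)$ and $\Delta F=s^ky+o(s^k)$.
\end{definition}

An element of $\Sigma^k$ produces an element of $\Sigma^j$ with $y=0$ whenever $1<j<k$. Hence at most one $k$ has $\Sigma^k\ne\emptyset$ and $\mu>0$. At exact order $k$ we have $\|\Delta F\|\ge(\mu-o(1))r^k$ as $r\to0$, with asymptotic equality available at every scale. Thus \eqref{eq:pair} gives
\begin{equation}
\label{eq:law}
\boxed{R_X^\star(F,\delta)=2^{1/k-1}\mu^{-1/k}\delta^{1/k}+o(\delta^{1/k}).}
\end{equation}

Some results use the following condition, which allows the common-shift symmetries of \cite{Bar}.

\begin{assumption}[Isolated singularity up to shifts]
\label{ass:iso}
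There is a subspace $\Scal\subset\R^n$, possibly zero, which contains all singular points of $F$ in $X$ and satisfies $DF(x+s)=DF(x)$ for $s\in\Scal$ wherever both sides are defined. In statements about timing, the same invariance holds for every $DF_\eps$.
\end{assumption}

Translating a pair along $\Scal$ changes neither $\Delta x$ nor $\Delta F_\eps$. A pair near $s\in\Scal\cap X$ can be translated by $-s$, and a pair in $\gamma X$, $0<\gamma<1$, can be translated by $(1-\gamma)s$, without leaving $X$. Therefore $\Sigma^k=(\Scal\cap X)\times\Sigma^k_0$, and attainment need only be checked at the origin. In this case $\mu$ is the pointed modulus $\mu^{(k)}(F,0)$ of \cite{Bar}, namely the lower limit of $\|\Delta F\|/r^k$ over pairs tending to $0$.

Without Assumption~\ref{ass:iso}, the cube must be kept fixed. Consider the injective map
\[
F(a,b,z)=(a,\ b,\ z^2,\ z(z^2-ab),\ zb^2).
\]
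If $\Delta F=O(r^5)$, then $ab\sim r^2/4$, and the last entry of $\Delta F$ has size asymptotic to $rb^2$. The best choice is $a=\rho$, $b=r^2/(4\rho)$, $z=\pm r/2$. Thus $k=5$ and $\mu=1/(16\rho^2)$, whereas every pointed modulus at the origin is $0$ or $\infty$.

\section{Sampling Schedules of Arbitrary Corank}
\label{sec:fixed}

\begin{theorem}[Exact law for analytic schedules]
\label{thm:law}
Let $F$ be analytic, injective on $X$, and singular at the origin. Then $F$ has a rational exact order $k\ge3$, so \eqref{eq:law} holds. Moreover, there is a positive integer $N$, with $kN$ an integer, for which the following holds. A triple $(x,v,y)$ with $\|v\|=1$ belongs to $\Sigma^k$ if and only if two polynomial arcs of degree at most $kN$, starting at $x$ and lying in $X$ for small $t\ge0$, satisfy
\begin{equation}
\label{eq:arcs}
\boxed{\Delta x(t)=t^Nv+O(t^{N+1}),\qquad \Delta F(t)=t^{kN}y+O(t^{kN+1}).}
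\end{equation}
In particular, every fiber $\Sigma^k_x$ is semialgebraic.
\end{theorem}

Appendix~\ref{app:law} contains the proof. Condition \eqref{eq:arcs} is a finite system of polynomial equations in the arc coefficients, and it involves only the $kN$-jet of $F$ at $x$. Under Assumption~\ref{ass:iso} we may take $x=0$, so \eqref{eq:mu} is a finite-dimensional polynomial optimization problem. Different state directions may enter the arcs at different powers of $t$, which accounts for mixed orders of visibility.

The next test recognizes when enough derivatives have been computed. It is a condition of the type used for sufficiency of jets \cite{Kuo,NM}. Here it preserves the whole secant set.

\begin{proposition}[Finite-jet test]
\label{prop:jet}
Let $F$ be $C^j$, $j\ge2$, and singular at the origin, with $DF$ invariant along a subspace $\Scal$. Suppose that its Taylor polynomial $\widehat F$ of degree $j$ satisfies
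\begin{equation}
\label{eq:test}
\|\Delta\widehat F\|\ge c\,r\,(\dist(x,\Scal)+r)^{j-1}
\end{equation}
near the origin, for some $c>0$. Then, on every small cube, Assumption~\ref{ass:iso} holds and $F$ has the same exact order $k$ and the same set $\Sigma^k$ as $\widehat F$. Conversely, under the hypotheses of Theorem~\ref{thm:law} and Assumption~\ref{ass:iso}, the test \eqref{eq:test} succeeds for some $j$.
\end{proposition}

The Taylor coefficients are given by trajectory sensitivities, as in \cite{Bar}. Given $\Scal$ and exact arithmetic on these coefficients, real quantifier elimination \cite{BCR} decides \eqref{eq:test} and computes the order and secant set of $\widehat F$. Trying $j=2,3,\dots$ is therefore a terminating procedure in the analytic isolated case.

\subsection{Closed form at order three}

Let $J=DF(0)$, $H=D^2F(0)$ and $T=D^3F(0)$. Fix a complement $\mathcal C$ of $\ker J$ and a linear map $J^+:\R^q\to\mathcal C$ with $JJ^+y=y$ on $\im J$. For $v\in\ker J$, define
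\begin{align*}
W&=\{c:H[v',c]\in\im J\ \text{for all }v'\in\ker J\},\\
E_v&=\im J+H[v,\R^n],\\
Q_v(c)&=\tfrac12T[v,c,c]-H[c,J^+H[v,c]],\qquad c\in W.
\end{align*}

\begin{theorem}[Cubic modulus at arbitrary corank]
\label{thm:cubic}
Let $F$ be $C^3$ and singular at the origin, with $DF$ invariant along a subspace $\Scal$. Suppose that, for each nonzero $v\in\ker J$,
\begin{enumerate}
\item[(i)] $H[v,c]\in\im J$ only if $c\in W$;
\item[(ii)] for $c\in W$, $Q_v(c)\in E_v$ only if $c\in\Scal$.
\end{enumerate}
Then Assumption~\ref{ass:iso} holds on small cubes, and
\begin{equation}
\label{eq:sigma3}
\Sigma^3_0=\bigl\{(v,y):v\in\ker J,\ \|v\|=1,\ y\in\tfrac1{24}T[v,v,v]+Q_v(W)+E_v\bigr\}.
\end{equation}
Consequently,
\begin{equation}
\label{eq:mu3}
\boxed{\mu^{(3)}(F,0)=\min_{v\in\ker J,\ \|v\|=1}\ \min_{c\in W}\ \dist\bigl(\tfrac1{24}T[v,v,v]+Q_v(c),\,E_v\bigr),}
\end{equation}
and $F$ has exact order three on small cubes if and only if this number is positive.
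\end{theorem}

See Appendix~\ref{app:cubic} for the proof. At corank one, (i) is automatic. The mixed condition of \cite{Bar} says that $W=\R^n$, and the coercivity assumed there gives (ii). Thus \eqref{eq:mu3} contains \cite[Thm.~1]{Bar} and needs one derivative fewer.

The mixed condition is not necessary for order three. For example, $F(z)=(z^2,z^3)$ has $W=0$ and $\mu=1/4$. This behavior is typical when $q\ge2n$. At corank one $\dim E_v\le2n-1<q$, so an open dense set of corank-one $3$-jets has $W=0$ and $T[v,v,v]\notin E_v$. For these jets, \eqref{eq:mu3} is a linear program.

\section{Timing Through a General Singular Schedule}
\label{sec:timing}

Suppose that $F$ has exact order $k$ and that $(x,\eps)\mapsto DF_\eps(x)$ is $C^1$. Let $A(x)[\xi]$ be the derivative of $DF_\eps(x)$ at $\eps=0$ in the direction $\xi\in\R^p$. The timing gain is the Lipschitz function
\begin{equation}
\label{eq:gain}
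\boxed{g(\xi)=\min_{(x,v,y)\in\Sigma^k}\|y+A(x)[\xi]v\|,\qquad g(0)=\mu.}
\end{equation}
For $R>0$, put $G_\eta(R)=R^kg(\eta/R^{k-1})$. This function is continuous and satisfies $|G_\eta(R)-\mu R^k|\le C|\eta|R$. Hence
\begin{equation}
D(\eta)=\max\{R:G_\eta(R)\le2\},\qquad D_-(\eta)=\sup\{R:G_\eta(R)<2\}
\end{equation}
are positive and finite.

\begin{theorem}[Timing crossover at every order]
\label{thm:cross}
Under the preceding hypotheses, if $\delta\downarrow0$ and $\eps/\delta^{1-1/k}\to\eta$, then every limit point of $2\delta^{-1/k}R_X^\star(F_\eps,\delta)$ in $[0,\infty]$ lies in $[D_-(\eta),D(\eta)]$. At each continuity point of $D$, one has $D_-=D$. Consequently,
\begin{equation}
\label{eq:cross}
\boxed{R_X^\star\bigl(F_{\eta\delta^{1-1/k}},\delta\bigr)=\tfrac12D(\eta)\,\delta^{1/k}+o(\delta^{1/k})}
\end{equation}
uniformly on compact sets of continuity points. If the family is analytic, or if Assumption~\ref{ass:iso} holds and $\Sigma^k_0$ is semialgebraic, then the discontinuities lie in a closed set of dimension less than $p$. For $p=1$ they are then finite in number.
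\end{theorem}

The proof is in Appendix~\ref{app:cross}. In the setting of \cite{Bar}, formula \eqref{eq:sigma3} turns $G_\eta$ into the function used there. The proof also applies to the shrinking cubes of \cite[Thm.~2]{Bar}, since the pairs constructed in Appendix~\ref{app:cubic} then have size $O(\delta^{1/3})$. The boundary condition assumed in that theorem is $D_-=D$.

The profile is determined by $(k,g)$. For the scalar cubic schedules of \cite{Bar}, $g$ is the positive part of an affine function. The full range of possibilities is as follows.

\begin{theorem}[Classification of crossover laws]
\label{thm:class}
Let $k>1$ and $g:\R\to[0,\infty)$. There is an analytic one-parameter family, in some dimensions $n$ and $q$, that satisfies Assumption~\ref{ass:iso} and has exact order $k$ and gain $g$ if and only if
\begin{enumerate}
\item[(a)] $k$ is rational and $k\ge3$;
\item[(b)] $g$ is semialgebraic and Lipschitz, and $g(0)>0$;
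\item[(c)] in the case $k=3$, the function $(s,\xi)\mapsto s\,g(\xi/s)$ is Lipschitz on $s>0$.
\end{enumerate}
The family can be chosen to be the sampled-output map of a polynomial system, with $F$ singular only at the origin.
\end{theorem}

Appendix~\ref{app:class} gives the construction. Note that even and noninteger orders occur, while orders strictly between one and three do not.

Theorem~\ref{thm:cross} does not cover noise levels far below $|\eps|^{k/(k-1)}$. The next result does. We state it for $\eps>0$; replacing $\eps$ by $-\eps$ treats the other side.

\begin{theorem}[Finitely many timing layers]
\label{thm:cascade}
Let $p=1$, let $F_\eps(x)$ be jointly analytic, and let $F$ be injective on $X$ and singular at the origin. There are finitely many thresholds
\[
0=\delta_0<\delta_1(\eps)<\dots<\delta_l(\eps)<\delta_{l+1}=\infty
\qquad(\eps>0\text{ small}),
\]
with $\delta_1,\dots,\delta_l$ constant multiples of positive rational powers of $\eps$, such that the following holds. For $0\le j\le l$ there are rational numbers $\alpha_j,\beta_j$ and a positive analytic function $P_j$ on an interval such that, for every $\kappa>1$,
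\begin{equation}
\label{eq:cascade}
\boxed{R_X^\star(F_\eps,\delta)=\bigl(\tfrac12+o(1)\bigr)\,\eps^{\alpha_j}P_j(\delta/\eps^{\beta_j})}
\end{equation}
as $\eps,\delta\downarrow0$, uniformly for $\kappa\delta_j(\eps)\le\delta\le\delta_{j+1}(\eps)/\kappa$. Under Assumption~\ref{ass:iso}, every $P_j$ is semialgebraic.
\end{theorem}

The proof is in Appendix~\ref{app:cascade}. The bands around the thresholds are excluded because the risk can jump there. Inside them it is bounded by its values at the two edges, since it is monotone in $\delta$.

\section{Nonlinear Benchmarks}
\label{sec:bench}

The first benchmark has two invisible directions of different orders. The second has two timing layers.

\subsection{Coupled oscillators: corank two and mixed orders}

Consider two unit masses with positions $\theta=(\theta_1,\theta_2)$ and dynamics
\begin{equation}
\ddot\theta+\theta+\nabla V(\theta)=0,\qquad V=\tfrac14u^4+\tfrac16\theta_1^6,\qquad u=\theta_1-\theta_2 .
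\end{equation}
Equivalently,
\begin{equation}
\label{eq:modes}
\ddot\theta_1+\theta_1+u^3+\theta_1^5=0,\qquad \ddot u+u+2u^3+\theta_1^5=0 .
\end{equation}
The state is $(\theta(0),\nu)$ with $\nu=\dot\theta(0)$, and $F_\eps=(\theta(0),\theta(\pi+\eps))$. Then $J(\theta,\nu)=(\theta,-\theta)$ and $A(0)[\xi](\theta,\nu)=(0,-\xi\nu)$. Both velocities are invisible to first order. Kernel directions with $\nu_1\ne\nu_2$ appear at order three, and the common mode appears at order five. We show that, on small cubes,
\begin{equation}
\label{eq:osc}
\boxed{k=5,\qquad \mu=\frac{5\pi}{1024},\qquad g(\xi)=\max\Bigl\{0,\frac{5\pi}{1024}+\frac\xi2\Bigr\}.}
\end{equation}

The difference $e$ of two solutions obeys $\ddot e+e+B(t)e=0$. Here $B$ is an average of Hessians of $V$, so $0\preceq B\preceq b\,\mathrm{Id}$ on $[0,\pi]$, with $b\to0$ as the states tend to $0$. Put $I=\int_0^\pi e^TBe$ and $\phi=\int_0^\pi|Be|$, so that $\phi^2\le\pi bI$. Variation of constants gives
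\[
|e(t)-\dot e(0)\sin t|\le|e(0)|+\phi,\qquad e(0)+e(\pi)=-\int_0^\pi Be\,\sin t\,dt .
\]
It follows that
\begin{equation}
\label{eq:energy}
\bigl|I+\dot e(0)^T(e(0)+e(\pi))\bigr|\le(|e(0)|+\phi)\phi\le|e(0)|^2+2\pi bI .
\end{equation}
An odd power has its least increment over a centered interval. Hence
\begin{equation}
\label{eq:convex}
I\ge\int_0^\pi\Bigl(\tfrac14(e_1-e_2)^4+\tfrac1{16}e_1^6\Bigr)dt .
\end{equation}

Choose the cube so that $2\pi b<1$. If $\Delta F=0$, then $I=0$ and $e=0$, so $F$ is injective. Estimate \eqref{eq:energy} also holds for the variational equation, with $B=\nabla^2V(\theta(t))$. At a singular state it gives $I=0$ for a nonzero solution, which must then be $\dot e(0)\sin t$. Since now $e^TBe=3u^2(e_1-e_2)^2+5\theta_1^4e_1^2$, either $u\equiv0$ or $\theta_1\equiv0$. By \eqref{eq:modes}, both vanish. Thus the origin is the only singular point.

Let $(v,y)\in\Sigma^5_0$, with $v=(0,\bar\nu)$ and $y=(y^0,y^1)$. Along the defining pairs, $e/r\to\bar\nu\sin t$ uniformly, and \eqref{eq:energy} gives $I/r^6\to-\bar\nu^T(y^0+y^1)$. By \eqref{eq:convex}, $\bar\nu=\pm(1,1)$. For the plus sign, $\int_0^\pi\sin^6t\,dt=5\pi/16$ yields
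\begin{equation}
\label{eq:half}
(1,1)\,(y^0+y^1)\le-\frac{5\pi}{256}.
\end{equation}

Conversely, fix $a\in\R^2$ and $c,\beta\in\R$, and take the pair
\[
\theta(0)=\pm\tfrac12s^5a,\qquad \nu_1=s(c\pm\tfrac12),\qquad \nu_2=\nu_1\mp\beta s^{5/3}.
\]
Gronwall's inequality and \eqref{eq:modes} give first $\theta=O(s)$, then $u=O(s^{5/3})$, and finally $\theta_1=\nu_1\sin t+O(s^5)$ and $u=\pm\beta s^{5/3}\sin t+O(s^5)$. Therefore $y^0=a$ and
\[
y^0+y^1=-\frac{3\pi}4\beta^3\begin{bmatrix}1\\-1\end{bmatrix}
-\frac{5\pi}{16}\bigl[(c+\tfrac12)^5-(c-\tfrac12)^5\bigr]\begin{bmatrix}1\\0\end{bmatrix}.
\]
These vectors $y$ fill the half-space \eqref{eq:half}. Minimizing \eqref{eq:mu} and \eqref{eq:gain} over it proves \eqref{eq:osc}.

Thus $R_X^\star(F,\delta)\sim2(2\delta/(5\pi))^{1/5}$. For $\eps=\eta\delta^{4/5}$, the law \eqref{eq:cross} holds on every compact set, and $D(\eta)$ is the unique positive root of
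\begin{equation}
\boxed{\frac{5\pi}{1024}R^5+\frac\eta2R=2 .}
\end{equation}
The displacement of size $s^{5/3}$ in the cubic direction matters. Imposing $\beta=0$ would give $5\pi/512$, twice the true modulus.

\subsection{A cubic schedule: the second timing layer}

The family $F_\eps(z)=(z^3-\eps z,\ z^5)$ satisfies the hypotheses of \cite{Bar}, with $g(\xi)=\max\{0,\frac14-\xi\}$. Letting $\eta\to+\infty$ in its profile suggests $R_X^\star\sim\sqrt\eps$ for $\delta\ll\eps^{3/2}$.

Now let $\delta=\sigma\eps^{5/2}$, and consider a pair with midpoint $M\sqrt\eps$ and separation $R\sqrt\eps$. Then
\[
\Delta F_\eps=\Bigl(\eps^{3/2}R\,(3M^2+\tfrac14R^2-1),\ \ \eps^{5/2}R\,(5M^4+\tfrac52M^2R^2+\tfrac1{16}R^4)\Bigr).
\]
Feasibility keeps $R$ bounded and forces $3M^2+R^2/4\to1$ unless $R\to0$. On this ellipse the first entry vanishes and the second equals $\eps^{5/2}R(5+5R^2-R^4)/9$. Hence, for fixed $\sigma>0$,
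\begin{equation}
\boxed{R_X^\star\sim\frac{\sqrt\eps}2\max\{R\in[0,2]:R(5+5R^2-R^4)\le18\sigma\}.}
\end{equation}
The suggested law is correct exactly when $\sigma\ge1$. The profile jumps at $\sigma=1$, because the polynomial equals $18$ and is decreasing at $R=2$. As $\sigma\to0$, the maximum is asymptotic to $18\sigma/5$. Extrapolating the first layer therefore overestimates the risk by an unbounded factor.

\section{Conclusion}
\label{sec:concl}

For analytic sampled-output maps, injectivity suffices for an exact minimax law at a singular schedule of any corank. The secant set gives its constant and the first timing crossover. With one timing parameter there are finitely many layers, and for isolated singularities the possible first-layer laws are completely classified.

For schedule design, this means that a detuning of size $o(\delta^{1-1/k})$ does not change the leading risk, while larger detunings can bring higher derivatives into play. We have not bounded $N$ in Theorem~\ref{thm:law} or the cost of the finite-jet test, and we have not extended Theorem~\ref{thm:cascade} to several independent timing parameters.

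\appendices

\section{Subanalytic Preliminaries}
\label{app:prelim}

We call a set or function \emph{definable} if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions to compact cubes of functions analytic near those cubes. It is closed under first-order definitions. We use the following facts \cite{vdDM}.
\begin{itemize}
\item A definable family of nonempty sets has a definable selection.
\item As $r\downarrow0$, a definable function of $r$ is either eventually zero or asymptotic to $cr^b$, with $c\ne0$ and $b$ rational.
\item A definable function on $\R^p$ is continuous outside a closed definable set of dimension less than $p$.
\item If $\phi,\psi$ are continuous and definable on a compact set, and $\psi$ vanishes wherever $\phi$ does, then $|\phi|\ge c|\psi|^j$ for some $c>0$ and some integer $j\ge1$ ({\L}ojasiewicz inequality).
\end{itemize}

We also use the preparation theorem \cite{Par,LR}, in the form \cite[Thm.~2.4]{CM}. Let $\phi(\sigma,r)$ be definable, with $r$ scalar. Its domain has a finite partition into graphs of definable functions of $\sigma$ and bands between such graphs. On each band,
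\begin{equation}
\label{eq:prep}
\phi=a(\sigma)\,|r-\zeta(\sigma)|^{e}\;U\bigl(a_1(\sigma)|r-\zeta(\sigma)|^{e_1},\dots,a_m(\sigma)|r-\zeta(\sigma)|^{e_m}\bigr).
\end{equation}
Here $a,a_i,\zeta$ are definable, $r\ne\zeta(\sigma)$, and the exponents are rational. The arguments of $U$ are bounded, and $U$ is analytic and nonvanishing near the closure of their range.

\begin{lemma}[Common denominator]
\label{lem:den}
Let $\phi(\sigma,r)$ be bounded and definable on $E\times(0,r_0)$. There is an $N$ such that, for every $\sigma\in E$, the function $t\mapsto\phi(\sigma,t^N)$ extends analytically to $t=0$.
\end{lemma}

\begin{IEEEproof}
Let $N$ be a common denominator of the exponents in \eqref{eq:prep} over all bands. For fixed $\sigma$, all small $r>0$ lie in one band. If $\zeta(\sigma)\ne0$, each power of $|r-\zeta(\sigma)|$ is analytic at $r=0$. If $\zeta(\sigma)=0$, boundedness forces the coefficient of every negative power to vanish at $\sigma$, and the other powers are monomials in $t$. In both cases the arguments converge to a point at which $U$ is analytic.
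\end{IEEEproof}

\section{Proof of the Exact Law and the Finite-Jet Test}
\label{app:law}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:law}]
For $0<r\le\rho$, let $\omega(r)$ be the minimum of $\|\Delta F\|$ over pairs with separation exactly $r$. This function is definable and, by injectivity, positive. Thus $\omega(r)\sim\mu r^k$ with $\mu>0$ and $k$ rational. For a unit vector $v\in\ker DF(0)$ we have $F(rv/2)-F(-rv/2)=O(r^3)$, so $k\ge3$. Every element of $\Sigma^k$ has $\|y\|\ge\mu$, and a subsequence of minimizing pairs gives an element with equality.

The set $\Sigma^k$ is definable. For $\sigma=(x,v,y)\in\Sigma^k$ and $0<r\le\rho$, select definably a pair of separation $r$ whose triple of first endpoint, $\Delta x/r$ and $\Delta F/r^k$ is closest to $\sigma$. For fixed $\sigma$, the resulting distance is a definable function of $r$ with lower limit zero, so it tends to zero. This proves attainment at all scales.

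Apply Lemma~\ref{lem:den} to the coordinates of the selected pairs, and pass to a common multiple $N$ for which $kN$ is an integer. With $r=t^N$, we obtain analytic arcs in $X$ that satisfy \eqref{eq:arcs}. Truncating them at degree $kN$ changes $\Delta x$ and $\Delta F$ by $O(t^{kN+1})$. The truncated arcs remain in $X$ for small $t\ge0$, because each series $\rho\pm x_i(t)$ either keeps its leading term or becomes zero. Conversely, any arcs satisfying \eqref{eq:arcs} produce an element of $\Sigma^k$.

For fixed $x$, all the conditions are semialgebraic in $v$, $y$ and the arc coefficients. The Tarski--Seidenberg theorem shows that $\Sigma^k_x$ is semialgebraic.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:jet}]
Write $\ell=\dist(x,\Scal)+r$. The derivative $D(F-\widehat F)$ is invariant along $\Scal$ and is $o(\|x\|^{j-1})$, so it is $o(\dist(x,\Scal)^{j-1})$. Integration along the segment joining the pair gives
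\begin{equation}
\label{eq:trunc}
\Delta F-\Delta\widehat F=o(r\ell^{j-1}),\qquad\ell\to0 .
\end{equation}
Hence \eqref{eq:test} holds near the origin for $F$ if and only if it holds for $\widehat F$, possibly with another constant. When it holds, both maps are injective on small cubes. Letting $r\to0$ shows that both are regular off $\Scal$. Along pairs converging to a point of $\Scal$, \eqref{eq:trunc} gives $\Delta F-\Delta\widehat F=o(\|\Delta\widehat F\|)$. Thus the two maps have the same secant sets, attained by the same pairs, and Theorem~\ref{thm:law} applies to $\widehat F$.

For the converse, consider the analytic map $\Phi(x,u,r)=\int_0^1DF(x-sru)u\,ds$ on the compact set where $x,x-ru\in X$, $\|u\|=1$ and $r\ge0$. It equals $\Delta F/r$ for $r>0$, and it vanishes only where $\ell=0$. The {\L}ojasiewicz inequality gives \eqref{eq:test} for $F$ and some $j$, and \eqref{eq:trunc} transfers it to $\widehat F$.
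\end{IEEEproof}

\section{Proof of the Cubic Modulus Formula}
\label{app:cubic}

For a pair $m\pm su/2$ with $m\to0$, $s\downarrow0$ and $u\to v$, Taylor's formula gives
\begin{equation}
\label{eq:sym}
s^{-3}\Delta F=s^{-2}DF(m)u+\tfrac1{24}T[v,v,v]+o(1).
\end{equation}
It remains to expand $DF(m)u$ when $v\in\ker J$ is a unit vector.

The tensors $H$ and $T$ vanish when one argument lies in $\Scal$. Hence $\Scal\subset W$ and $Q_v$ is invariant along $\Scal$. Write $W=\Scal\oplus W'$ and $\R^n=W\oplus W''$. By invariance we may assume that $m=c+b$ with $c\in W'$ and $b\in W''$. Decompose
\[
u=u_0-J^+H[u_0,c]+a,\qquad u_0\in\ker J,\quad a\in\mathcal C,
\]
so that $u_0\to v$ and $a\to0$. Since $H[u_0,c]\in\im J$,
\[
Ju+H[c,u]=Ja-H[c,J^+H[u_0,c]]+H[c,a].
\]
Insert this in $DF(m)u=Ju+H[m,u]+\frac12T[m,m,u]+o(|m|^2)$ to obtain
\begin{equation}
\label{eq:exp}
DF(m)u=Ja+H[v,b]+Q_v(c)+o(|a|+|b|+|c|^2).
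\end{equation}
If the leading part vanishes, then (ii) gives $c=0$, (i) gives $b=0$, and finally $a=0$. The leading part is multiplied by $\lambda^2$ under $(a,b,c)\mapsto(\lambda^2a,\lambda^2b,\lambda c)$. By compactness, its norm is therefore at least a constant times $|a|+|b|+|c|^2$.

Apply this bound to a sequence of singular points tending to $0$, with convergent unit kernel vectors. It gives $b=c=0$ eventually, so all singular points near $0$ lie in $\Scal$.

Next let $(v,y)\in\Sigma^3_0$. By \eqref{eq:sym} and the same bound, $(a/s^2,b/s^2,c/s)$ is bounded along the defining pairs. Passing to a subsequence in \eqref{eq:exp} shows that $(v,y)$ belongs to the right side of \eqref{eq:sigma3}.

Conversely, fix $(a,b,c)\in\mathcal C\times W''\times W'$ and take
\[
m=sc+s^2b,\qquad u=v-sJ^+H[v,c]+s^2a .
\]
These pairs attain $y=\frac1{24}T[v,v,v]+Ja+H[v,b]+Q_v(c)$ at all scales. Since $E_v=\im J+H[v,W'']$, this proves \eqref{eq:sigma3}.

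The pointed modulus is the least value of $\|y\|$ on $\Sigma_0^3$, which gives \eqref{eq:mu3}. Its positivity is necessary for exact order three. It is also sufficient, because it makes $F$ injective on small cubes.

\section{Proof of the Timing Crossover}
\label{app:cross}

Integration along segments gives $\|\Delta F_\eps-\Delta F\|\le C|\eps|r$ and, uniformly as $\eps,r\to0$,
\begin{equation}
\label{eq:detune}
\Delta F_\eps=\Delta F+A(x)[\eps]\Delta x+o(|\eps|r).
\end{equation}
Let $\delta\downarrow0$ and $\eps/\delta^{1-1/k}\to\eta$.

For the upper bound, take maximizing pairs in \eqref{eq:pair} for $F_\eps$. Injectivity of $F$ and compactness give $r\to0$. Hence $(\mu-o(1))r^k\le2\delta+C|\eps|r$, and $r/\delta^{1/k}$ is bounded. Suppose that it tends to $R>0$ along a subsequence. Then $\Delta F/r^k$ is bounded, so a further subsequence defines some $(x,v,y)\in\Sigma^k$. By \eqref{eq:detune},
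\begin{equation}
\label{eq:scaled}
\delta^{-1}\Delta F_\eps\to R^ky+R\,A(x)[\eta]v .
\end{equation}
Thus $G_\eta(R)\le2$ and $R\le D(\eta)$.

For the lower bound, let $G_\eta(R)<2$ and choose $(x,v,y)$ attaining $g(\eta/R^{k-1})$. Take its attaining pair at scale $s=R\delta^{1/k}$. Then \eqref{eq:scaled} holds with a limit of norm less than $2$. The pair is therefore feasible for small $\delta$, and its separation is asymptotic to $R\delta^{1/k}$.

For $0<\lambda<1$, the identity $G_\eta(\lambda R)=\lambda^kG_{\lambda^{1-k}\eta}(R)$ gives
\[
D_-(\eta)\ge\lambda\,D(\lambda^{1-k}\eta).
\]
Letting $\lambda\uparrow1$ shows that $D_-=D$ at continuity points. The bounds above allow $\eps/\delta^{1-1/k}$ to vary, so a subsequence argument gives uniformity on compact sets of such points. Under either of the final hypotheses of the theorem, $g$ and $D$ are definable, which gives the last assertion.

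\section{Proof of the Classification}
\label{app:class}

\emph{Necessity.} Since $\Sigma^k_0$ is nonempty, the origin is singular, and Theorem~\ref{thm:law} gives (a). Under Assumption~\ref{ass:iso}, $A(x)=A(0)$ on $\Scal\cap X$. Hence \eqref{eq:gain} is a minimum over the semialgebraic set $\Sigma^k_0$, which gives (b).

Let $k=3$ and put $C_v=\{y-\frac1{24}T[v,v,v]:(v,y)\in\Sigma^3_0\}$. Rescaling $s$ in \eqref{eq:sym}, with $m$ and $u$ unchanged, shows that $C_v$ is a cone. Therefore
\[
s\,g(\xi/s)=\min_{v,\ c\in C_v}\bigl\|\tfrac s{24}T[v,v,v]+c+A(0)[\xi]v\bigr\|,
\]
which is Lipschitz in $(s,\xi)$.

\emph{Sufficiency.} We first write $g$ as a distance. Let $L>0$ be a Lipschitz constant of $g$ if $k>3$. If $k=3$, let it be an $\ell_1$-Lipschitz constant of $\widehat g(s,\xi)=s\,g(\xi/s)$, extended continuously to $s=0$. Let $\Lambda(s,\xi,\gamma)\in\R^4$ have the four entries $\gamma\pm Ls\pm L\xi$, so that
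\[
\|\Lambda(s,\xi,\gamma)\|=L|s|+L|\xi|+|\gamma| .
\]
Put $\lambda_1=\Lambda(1,0,0)$ and $\lambda_2=\Lambda(0,1,0)$. For $k>3$, let
\[
Y=Z=\{\Lambda(0,-\xi,g(\xi)):\xi\in\R\}.
\]
For $k=3$, let $C$ be the cone $\{\Lambda(-s,-\xi,\widehat g(s,\xi)):s\ge0,\ \xi\in\R\}$, and put $Y=\lambda_1+C$ and $Z=\{b\in C:|b|=1\}$. These sets are closed and semialgebraic. In both cases the Lipschitz property gives
\begin{equation}
\label{eq:dist}
\min_{y\in Y}\|y+\xi\lambda_2\|=g(\xi),
\end{equation}
and in particular $0\notin Y$.

We next realize $Y$ as a set of limits. The use of slack variables and homogenization is classical; compare the prescribed tangent cones of \cite{FFW}. By the finiteness theorem \cite[Thm.~2.7.2]{BCR}, the closed semialgebraic set $Z$ has the form $\bigcup_i\bigcap_j\{p_{ij}\ge0\}$ with finitely many polynomials $p_{ij}$. Put
\[
\Pi(b,c)=\prod_i\sum_j\bigl(p_{ij}(b)-c_{ij}^2\bigr)^2 .
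\]
Each $b\in Z$ has some $c$ with $\Pi(b,c)=0$. Conversely, if $b$ converges and $\Pi(b,c)\to0$, then one factor tends to zero along a subsequence, so the limit of $b$ lies in $Z$.

Choose an integer $e\ge\max\{2,\deg\Pi\}$. For $w=(a,b,c)$ with $a$ scalar, let $\Pi^h(w)$ be the polynomial $a^e\Pi(b/a,c/a)$. Put $\alpha=(k-1)/2$, and choose a positive integer $N$ such that $M=N\alpha$ is an even integer greater than $e$. Define
\[
\Psi(w,s)=
\begin{cases}
\bigl(a^{M-1}b,\ \ s-a^N,\ \ \Pi^h(w),\ \ |w|^{2M}\bigr),&k>3,\\[2pt]
\bigl(s\lambda_1+a^{M-1}b,\ \ |b|^2-a^2,\ \ \Pi^h(w),\ \ |w|^{2M}\bigr),&k=3 .
\end{cases}
\]
We claim two properties.
\begin{enumerate}
\item[(P1)] If $(w,s)\to0$ with $s>0$ and $\Psi/s^\alpha$ converges, then the first block of the limit lies in $Y$.
\item[(P2)] For each $y\in Y$ there is $w(s)\to0$ such that $\Psi(w(s),s)/s^\alpha\to(y,0)$.
\end{enumerate}

Let $k>3$. In (P1), $s-a^N=O(s^\alpha)=o(s)$, so $a^M\sim s^\alpha$. The first block of $\Psi/s^\alpha$ is then $(1+o(1))b/a$, and $\Pi(b/a,c/a)=O(|a|^{M-e})\to0$. This proves (P1). For (P2), take $w=s^{1/N}(1,y,c_0)$ with $\Pi(y,c_0)=0$.

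Let $k=3$. In (P1), put $y'=\lim a^{M-1}b/s$. We must show that $y'\in C$, and may assume that $y'\ne0$. Then $s\asymp|a|^{M-1}|b|=o(a^2+|b|^2)$. The second block gives $|b|\sim|a|$, and hence $s\asymp a^M$. As before, $\Pi(b/a,c/a)\to0$, so the limit points of $b/a$ lie in $Z$. Since $a^M/s>0$, we get $y'\in C$. For (P2), write $y=\lambda_1+\gamma b_0$ with $\gamma\ge0$ and $b_0\in Z$, and take $w=(\gamma s)^{1/M}(1,b_0,c_0)$ with $\Pi(b_0,c_0)=0$.

Finally, with $z$ scalar, define
\begin{equation}
F_\eps(w,z)=\bigl(w,\ \ z^2,\ \ z\,\Psi(w,4z^2)+\eps z\,(\lambda_2,0)\bigr).
\end{equation}
This is the sample at time $1+\eps$ of the system $\dot x=0$, $h(t,x)=F_{t-1}(x)$. A point is singular for $F$ exactly when $z=0$ and $\Psi(w,0)=0$, which happens only at the origin.

Consider pairs tending to $0$ with $\Delta F=O(r^k)$, ordered so that $z\ge z'$. Then $\Delta w=O(r^k)$, eventually $z-z'=r$, and $z+z'=O(r^{k-1})$. With $s=4z^2\sim r^2$, we obtain
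\[
\Delta(z\Psi)=r\Psi(w,s)+z'\Delta\Psi=r\Psi(w,s)+O(r^{k+1}).
\]
By (P1), the corresponding block of any limit of $\Delta F/r^k$ lies in $Y$. Since $0\notin Y$, the map $F$ is injective near the origin. By (P2), the pairs $(w(r^2),\pm r/2)$ attain each $y\in Y$ in that block, with all other entries zero. The exact order supplied by Theorem~\ref{thm:law} is therefore $k$, and \eqref{eq:dist} shows that the gain is $g$.

\section{Proof of the Finite Layer Theorem}
\label{app:cascade}

Let $d(\eps,\delta)=2R_X^\star(F_\eps,\delta)$. By \eqref{eq:pair}, this function is positive and definable. As $(\eps,\delta)\to0$, injectivity gives $d\to0$. Also $d/\delta\to\infty$, because centered pairs along $\ker DF(0)$ have $\|\Delta F_\eps\|\le C(r^3+\eps r)$.

\emph{Thresholds.} Apply \eqref{eq:prep} to $d$ on $(0,\eps_0)\times(0,1)$, with parameter $\eps$ and variable $\delta$. After shrinking $\eps_0$, every band projects onto $(0,\eps_0)$. Each band boundary, and each function $a$, $a_i$, $\zeta$, is then zero or asymptotic to a monomial in $\eps$.

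For every band boundary or center $\zeta$ asymptotic to $c\eps^b$ with $b>0$, take $|c|\eps^b$ as a threshold. For every argument with $a_i\sim c_i\eps^{b_i}$ and $e_i\ne0$, put $b_i^*=-b_i/e_i$, and take $\eps^{b_i^*}$ as a threshold if $b_i^*>0$. Include $\eps$ itself, and let $\mathcal B$ be the set of exponents of these thresholds. Finally, add a threshold $\eps^b$ at each midpoint $b$ between consecutive elements of $\mathcal B$. Order the distinct thresholds for small $\eps$.

Fix $j$ and $\kappa$, and work in the sector $\kappa\delta_j\le\delta\le\delta_{j+1}/\kappa$. Exactly one $\beta\in\mathcal B$ occurs as the exponent of $\delta_j$ or $\delta_{j+1}$. For $b\in\mathcal B\cup(-\infty,0]$ we have, uniformly as $(\eps,\delta)\to0$ in the sector,
\begin{equation}
\label{eq:sector}
\delta/\eps^b\to\infty\quad\text{if }b>\beta,\qquad \delta/\eps^b\to0\quad\text{if }b<\beta .
\end{equation}
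The variable $\sigma=\delta/\eps^\beta$ lies in the interval $I=(\lim\delta_j/\eps^\beta,\ \lim\delta_{j+1}/\eps^\beta)$. Near the origin the sector lies in a single band, which does not depend on $\kappa$.

\emph{Asymptotics.} Suppose first that $\zeta\sim c\eps^b$ with $b<\beta$. Then $|\delta-\zeta|\sim|c|\eps^b$ by \eqref{eq:sector}. Each nonzero argument of $U$ is bounded and asymptotic to a monomial in $\eps$, so it converges. Thus \eqref{eq:cascade} holds with a constant profile.

Otherwise $c:=\lim\zeta/\eps^\beta$ is finite. If $c=0$, then $\zeta=o(\delta)$ by \eqref{eq:sector}. If $c>0$, then $c\eps^\beta$ is a threshold, so $\sigma/c\notin(1/\kappa,\kappa)$. For every sign of $c$ we therefore have $c\notin I$ and, uniformly,
\[
|\delta-\zeta|\sim\eps^\beta|\sigma-c|\asymp\delta+|c|\eps^\beta .
\]
Arguments with $e_i=0$ or $a_i=0$ converge to constants. Every other argument is asymptotic to $c_i(|\delta-\zeta|/\eps^{b_i^*})^{e_i}$. If $b_i^*=\beta$, boundedness shows that it equals $c_i|\sigma-c|^{e_i}+o(1)$. If $b_i^*\ne\beta$, then \eqref{eq:sector} shows that its size tends to $0$ or to $\infty$, and boundedness excludes $\infty$.

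The vector of arguments is thus $\varphi(\sigma)+o(1)$, uniformly, with $\varphi$ analytic on $I$. Each $\varphi(\sigma)$ is a limit of arguments along $\delta=\sigma\eps^\beta$. Hence it lies in the compact closure of their range, where $U$ is analytic, uniformly continuous and bounded away from zero. It follows that
\[
d\sim\eps^\alpha P(\sigma),\qquad P(\sigma)=c'|\sigma-c|^{e}\,U(\varphi(\sigma)),
\]
with $\alpha$ rational and $c'\ne0$. The function $P$ is positive because $d$ is. This proves \eqref{eq:cascade}.

\emph{Semialgebraicity.} Let Assumption~\ref{ass:iso} hold. The limits $d\to0$ and $d/\delta\to\infty$ give $0<\alpha<\beta$. For $\sigma\in I$, select definably a maximizing pair at $(\eps,\sigma\eps^\beta)$. As $\eps\downarrow0$, its endpoints have a common limit. This limit is singular, because $\|\Delta F_\eps\|/r\to0$. It therefore lies in $\Scal$, and we translate it to the origin. Lemma~\ref{lem:den} gives one $N$ for which all these pairs are analytic in $t=\eps^{1/N}$. We may assume that $N\alpha$ and $N\beta$ are integers.

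Let $\mathcal Z$ be the set of $(\sigma,R)\in I\times(0,\infty)$ for which two polynomial arcs of degree at most $N\beta$, starting at the origin, satisfy
\[
\lim_{t\downarrow0}t^{-N\alpha}\|\Delta x(t)\|=R,\qquad
\limsup_{t\downarrow0}t^{-N\beta}\|\Delta F_{t^N}(t)\|\le2\sigma .
\]
These conditions involve only a Taylor polynomial of $F_\eps(x)$ at $(0,0)$, so $\mathcal Z$ is semialgebraic. Truncating the selected arcs shows that $(\sigma,P(\sigma))\in\mathcal Z$. Conversely, let $(\sigma,R)\in\mathcal Z$. Its arcs are eventually feasible at noise level $\sigma'\eps^\beta$ for every $\sigma'>\sigma$ in $I$. Hence $R\le P(\sigma')$, and continuity gives $R\le P(\sigma)$. Therefore $P(\sigma)=\max\{R:(\sigma,R)\in\mathcal Z\}$, which is semialgebraic.

\end{document}
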